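# Minimax Posterior Contraction Rate for the Covariance Matrix in Ultra High-dimensional Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors are widely used in sparse multivariate regression with an unknown covariance matrix. With $n$ observations, $p$ regressors, $q$ responses and $s$ nonzero coefficient rows, Zhang and Ghosh (2019) proved that the coefficient and covariance matrices both contract at rate $\epsilon_n=\{(s\log p\vee q^2\log n\vee qs\log n)/n\}^{1/2}$ when $q\lesssim\log p$. We show that under their normal scale mixture priors the covariance matrix contracts at the much faster minimax rate $\sqrt{q/n}+s\log p/n$. If $s\log p=o(\sqrt n)$, its posterior merges with the posterior that knows the coefficients. For larger $q$, we show that the horseshoe and related priors can be inconsistent. We then construct a prior that attains the rate $\sqrt{q/n}+s\log(ep/s)/n$ whenever this rate tends to zero, with no condition on the design or the signal strength, even if $sq\gg n$. For $s\le n^{3/4}$, this prior requires no knowledge of $s$.

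## 1. Introduction

Regression with many responses and far more regressors than observations is common in genomics, imaging and finance. Usually few regressors matter, so the coefficient matrix $B$ is taken to be row sparse. The error covariance matrix $\Sigma$ is often of equal interest, because it describes the dependence among responses that the regressors leave unexplained.

On the frequentist side, Lounici et al. (2011) studied optimal rates for $B$ in Frobenius norm. Ma and Wu (2015) found the minimax rates in all unitarily invariant norms for the identity design. For one response, Sun and Zhang (2012) estimated the noise level at rate $n^{-1/2}+s\log p/n$, and Verzelen and Gassiat (2018) gave related lower bounds. Tan, Romon and Bellec (2022) estimated $\Sigma$ under Gaussian designs.

On the Bayesian side, Gao, van der Vaart and Zhou (2020) obtained the optimal Frobenius rate for $B$ with a model selection prior, without estimating $\Sigma$. Ning, Jeong and Ghosal (2020) obtained a joint rate for both matrices under spike-and-slab priors. For continuous priors, Bai and Ghosh (2018) introduced the multivariate Bayesian model with shrinkage priors (MBSP), and Song and Liang (2023) gave rates for one response.

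Our starting point is the main theorem of Zhang and Ghosh (2019). It gives the single rate
$$\epsilon_n=\sqrt{s\log p/n}\ \vee\ \sqrt{q^2\log n/n}\ \vee\ \sqrt{qs\log n/n}$$
for $B$ in Frobenius norm and for $\Sigma$ in spectral norm. We separate the two rates. We first find the optimal rate for $\Sigma$ under their own normal scale mixture priors. We then show that their restriction on $q$ cannot simply be dropped for those priors, and we remove it by allowing dependence among the rows of $B$.

The closest result for growing $q$ is that of Sarkar, Khare and Ghosh (2023), who obtained the rate $\sqrt{q/n}$ under ridge priors when $p=O(\sqrt{nq})$. For $q=1$, efficient posterior inference on the variance was obtained by Song and Liang (2023) under conditions for consistent selection, and characterized by Wakayama (2026) for orthogonal designs. We allow $p\gg n$, growing $q$ and arbitrarily weak signals together.

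Section 2 treats global-local priors and gives lower bounds. Section 3 introduces the new prior. Section 4 contains final remarks, and all proofs are in the Appendix.

## 2. Posterior Contraction Rate

### 2.1 Problem Setting

Consider
$$Y=XB+E\Sigma^{1/2},$$
where $X$ is a fixed $n\times p$ matrix, $B$ is $p\times q$, and $E$ has independent $N(0,1)$ entries. The true parameter is $(B_0,\Sigma_0)$. The rows $B_{0j}$ vanish outside a set $S_0$ of size $s\ge1$. Our priors have the form
$$B\mid\Lambda,\Sigma\sim\mathcal{MN}(0,\Lambda,\Sigma),\qquad \pi(\Sigma)\propto|\Sigma|^{-(\nu+q+1)/2}e^{-\operatorname{tr}(\Phi\Sigma^{-1})/2}.\tag{1}$$
Here $\mathcal{MN}$ is the matrix normal law, the $p\times p$ row covariance $\Lambda$ is independent of $\Sigma$, and $\nu$ is an integer. For $\nu\ge q$ and positive definite $\Phi$, the prior on $\Sigma$ is the inverse-Wishart law $\mathcal{IW}(\nu,\Phi)$. The extended MBSP model of Zhang and Ghosh takes $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with i.i.d. $\lambda_j=\tau\xi_j$.

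### 2.2 Notations

The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $\preceq$ for the positive semidefinite order. For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put $\|A\|_{(k)}^2=\sum_{i\le k}\sigma_i^2$. This family ranges from the spectral norm $\|A\|$ to the Frobenius norm $\|A\|_F$.

The $j$th column of $X$ is $X_j$. For $S\subset\{1,\dots,p\}$, let $V_S$ be the column space of $X_S$ and $P_S$ the projection onto it. We set
$$P_0=P_{S_0},\quad N=n+\nu,\quad \ell(m)=m\log(ep/m),\quad D_0=\Phi+(Y-XB_0)^\top(Y-XB_0).$$
If $B_0$ were known, the posterior of $\Sigma$ would be $\mathcal{IW}(N,D_0)$.

### 2.3 Conditions for Posterior Contraction Rate

**Assumption 1** (dimensions and signal). $p\ge n$, $q\lesssim\log p$, $\epsilon_n\to0$, and $\max_j\|B_{0j}\|\le n^C$.

**Assumption 2** (design). $\|X_j\|^2\le2n$ for all $j$. For a fixed $\kappa\in(0,1]$, $X_T^\top X_T\succeq n\kappa I$ whenever $|T|\le\bar p$, where $\bar p\log p/(n\epsilon_n^2)\to\infty$.

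**Assumption 3** (covariance). The eigenvalues of $\Sigma_0$ and $\Phi$ are bounded away from $0$ and $\infty$, and $q\le\nu\lesssim q$.

**Remark 2.1.** This is the setting of Zhang and Ghosh when $p\ge n$ and their rate tends to zero. We have added explicit bounds on the signal and the hyperparameters. They state the eigenvalue condition for $\bar p\gg s$, while we state it for the size of the submodels that their tests use.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\Lambda$ be diagonal with i.i.d. entries such that, for some fixed $u>0$ and every fixed $a>0$,*
$$\Pr(\lambda_j>\lambda_*)\le p^{-1-u},\quad\text{where }\lambda_*=\frac{s\log p}{n^2pq},\tag{2}$$
$$\inf_{1/n\le x\le n^a}\log\Pr(x\le\lambda_j\le2x)\gtrsim-\log p.\tag{3}$$
*Then, for a large constant $M$ and any $M_n\to\infty$, the posterior probability that*
$$\|\Sigma-\Sigma_0\|\le M_n\sqrt{\frac qn}+M\frac{s\log p}{n}\quad\text{and}\quad\|\Sigma-\Sigma_0\|_F\le M_n\frac q{\sqrt n}+M\frac{s\log p}{n}$$
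*tends to one in probability. If $s\log p=o(\sqrt n)$, the total variation distance between the posterior of $\Sigma$ and $\mathcal{IW}(N,D_0)$ tends to zero in probability.*

**Remark 2.2.** The first term of the spectral rate satisfies $\sqrt{q/n}\le\epsilon_n/\sqrt{q\log n}$. The second satisfies $s\log p/n\le\epsilon_n^2$. No minimum signal strength is needed, even for the last assertion.

**Remark 2.3.** Every prior in Theorem 3 of Zhang and Ghosh satisfies (2) and (3), including the horseshoe. Their mixing densities lie between $c\xi^{-r'}$ and $C\xi^{-r}$ for large $\xi$, with $r'\ge r>1$. Their global scale satisfies $p^{-C}\le\tau\lesssim(\epsilon_n/p)^2p^{-(1+u')/(r-1)}$ for some $u'>0$. The lower bounds give (3). Since $(\epsilon_n/p)^2/\lambda_*\lesssim\log^3p$, the upper bounds give (2) for any $u<u'$.

The proof avoids tests, which tie the two rates together. Given $\Lambda$, the posterior of $\Sigma$ is inverse-Wishart, and we show that its scale matrix differs from $D_0$ only through squared errors. Overfitting is controlled by an averaging inequality for the marginal likelihood (Lemmas 1 and 2).

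### 2.4 Lower Bounds

**Theorem 2.** *(a) Let $q\le n$ and $\ell(s)\le n$. For every design and estimator $\hat\Sigma$, there is a parameter at which*
$$\|\hat\Sigma-\Sigma_0\|\ge\tfrac14\sqrt{q/n}$$
*with probability at least $1/10$. If $X$ has independent $N(0,1)$ entries, the same holds with the bound $\frac{s}{4n}\log(1+p/s^2)$. In both cases $\max_j\|B_{0j}\|\le1$ and $\|\Sigma_0-I\|\le1/2$.*

*(b) In the extended MBSP model, let the density of $\xi_j$ be of exact order $\xi^{-r}$ at infinity, with $r>1$, $\tau q\to0$ and $q\le\nu\lesssim q$. Suppose $s,q\to\infty$, $q=o(n)$ and $\sqrt n+\operatorname{rank}(X)=o(sq)$. Suppose each $X_j$, $j\le s$, has squared length $n$ and is orthogonal to all other columns. Let $\Sigma_0=I$, $S_0=\{1,\dots,s\}$ and $B_{0j}=(1,0,\dots,0)$ for $j\le s$. Then, in probability,*
$$\Pi\{\|\Sigma-\Sigma_0\|\le c\min(1,sq/n)\mid Y\}\to0.$$

**Remark 2.4.** By (a), $\sqrt{q/n}+\ell(s)/n$ is a minimax lower bound for every design when $\ell(s)\lesssim\sqrt{nq}$, and for Gaussian designs when $p\ge s^{2+\varepsilon}$. This is the sense in which we call the rates minimax. Under Assumption 1, Gaussian designs satisfy Assumption 2 with probability tending to one.

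Part (b) shows that the horseshoe can be inconsistent when $sq\gg n$. Each active row acts as an extra observation on $\Sigma$, and aligned rows inflate one eigenvalue. Moran, Ročková and George (2019) discuss a related effect of conjugate priors for $q=1$.

## 3. MBSP Model with a Matrix-valued Scale

We keep (1) but let $\Lambda$ be non-diagonal. Assumptions 1–3 are no longer imposed. We allow any $\Phi\succeq0$ and any integer $\nu$ with $|\nu|\le n/8$.

A *state* is a pair $(S,K)$, where $K\succeq0$ is an $n\times n$ matrix with range in $V_S$. A random step from $(S,K)$ is made as follows.

1. Draw a nonempty set $T$ with probability proportional to $e^{-2\ell(|T|)}$.
2. Draw $k\ge0$ with probability $2^{-k-1}$. Let $Q$ project onto a uniformly distributed subspace of $V_T$ of dimension $k\wedge\dim V_T$.
3. Put $G=I+P_TKP_T$, and move to $(T,K')$, where $I+K'=G^{1/2}(I+Q)G^{1/2}$.

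Thus a step projects onto a submodel and doubles the variance in a random subspace. Start from $K=0$, and let $\mu$ be the law of the state after $J$ steps, where $\Pr(J=j)=2^{-j}$ for $j\ge1$. Define
$$H(m)=\ell(m)+\frac{mq(\nu+q+1+m)_+^2}{n^2},\qquad \Pi(dS,dK)\propto e^{-6H(|S|)}\mathbf 1\{|S|\le n/8\}\,\mu(dS,dK).$$
Finally, with $X_S^+$ the Moore–Penrose inverse, set
$$\Lambda=\tau I_p+X_S^+K(X_S^+)^\top,\qquad 0\le\tau\le\{npq(n+\|X\|^2)\}^{-1},\tag{4}$$
where the second term occupies the $S\times S$ block.

For $\tau>0$ the prior on $B$ is continuous. Repeated doubling supplies a heavy tail. The factor $e^{-6H}$ supplies concentration near zero, in the manner of the complexity priors of Castillo, Schmidt-Hieber and van der Vaart (2015).

**Theorem 3.** *For the prior (1), (4), put*
$$\omega=\ell(s)+\frac{sq(\nu+q+52s)_+^2}{n^2},\qquad\phi=\|\Sigma_0^{-1/2}\Phi\Sigma_0^{-1/2}\|.$$
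*There are universal constants $c,C$ with the following property. Let $q+\omega\le cn$, $\phi\le n$ and $1\le t\le\ell(s)$. For every $X$ and $B_0$, outside an event of expected posterior probability at most $Ce^{-t}$,*
$$\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le C\Big(\sqrt{\frac{q+t}n}+\frac{\omega+|\nu|+\phi}{n}\Big),\tag{5}$$
$$\|X(B-B_0)\Sigma_0^{-1/2}\|_{(k)}^2\le C\{(k\wedge s)(q+s)+\omega\},\qquad k=1,\dots,q.\tag{6}$$
*If $X_T^\top X_T\succeq n\kappa I$ for $|T|\le51s$, with $\kappa\le1$, then (6) also bounds $n\kappa\|(B-B_0)\Sigma_0^{-1/2}\|_{(k)}^2$.*

**Corollary 1.** *Let $p\to\infty$, $q+\ell(s)=o(n)$ and $\phi\lesssim\sqrt{nq}$. In each of the following cases $\omega\lesssim\ell(s)$, and $\Sigma$ contracts in the loss (5) at rate*
$$\sqrt{q/n}+s\log(ep/s)/n.$$

*(a) $|\nu|\lesssim q$ and $q(q+s)^2\lesssim n^2\log(ep/s)$. This covers the usual inverse-Wishart prior for all $q,s\le n^{2/3}$, and also the entire range of Zhang and Ghosh.*

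*(b) $\nu=-q-\lceil\sqrt{nq}\,\rceil$ and $s^4\lesssim n^3\log(ep/s)$. This covers all $s\le n^{3/4}$, and all $s$ if $\log p\ge n^{1/5}$.*

*(c) $\nu=-q-52\bar s$ for an integer $\bar s$ with $s\le\bar s\lesssim\ell(s)$, with no further restriction.*

**Remark 3.1.** The priors in (a) and (b) do not depend on $s$. For example, let $s$ and $q$ be of order $n^{0.6}$ and $p=n^2$. Then $\epsilon_n\to\infty$, and the horseshoe is inconsistent in the setting of Theorem 2(b). Corollary 1(a) gives the optimal rate $n^{-0.2}$.

**Remark 3.2.** Theorem 3 also improves the coefficient half of the earlier theorem. Under the eigenvalue condition, $k=q$ gives the Frobenius rate $\sqrt{s\{q+\log(ep/s)\}/n}$. In the cases of Corollary 1, $k=1$ gives the spectral rate $\sqrt{\{q+\ell(s)\}/n}$. These are the minimax rates of Ma and Wu (2015, Theorem 1) for an orthogonal design and *known* covariance.

**Remark 3.3.** For $\nu<q$ the prior on $\Sigma$ is improper, but the posterior is proper. If $\Phi$ is positive definite, truncation to $\|\Sigma\|\le R$ makes the prior proper. Theorem 3 then still holds when $R\ge C\|\Sigma_0\|$, because truncation conditions the posterior on an event that contains (5).

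## 4. Conclusion and Future Work

The uncertainty about $B$ enters the posterior of $\Sigma$ only quadratically. For $q\lesssim\log p$, standard global-local priors attain the resulting optimal rate. For larger $q$ they can fail, while a matrix-valued scale attains it.

We have not shown that a single prior adapts to all $s$ when $s^4\gg n^3\log(ep/s)$. There, Corollary 1(c) uses a rough bound on $s$. Also, the prior (4) depends on the design, and we do not have an efficient sampler for its posterior.

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.
- Bai, R., Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global-local shrinkage priors. *J. Multivariate Anal.* 167.
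- Castillo, I., Schmidt-Hieber, J., van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.
- Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.
- Gao, C., van der Vaart, A., Zhou, H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* 48.
- Hoffmann, M., Rousseau, J., Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.
- Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.
- Ma, Z., Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. *IEEE Trans. Inform. Theory* 61.
- Matsuda, T., Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. *Biometrika* 102.
- Moran, G., Ročková, V., George, E. (2019). Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Anal.* 14.
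- Ning, B., Jeong, S., Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* 26.
- Sarkar, P., Khare, K., Ghosh, M. (2023). Posterior consistency in multi-response regression models with non-informative priors for the error covariance matrix in growing dimensions. arXiv:2305.13743.
- Song, Q., Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.* 66.
- Sun, T., Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.
- Tan, K., Romon, G., Bellec, P. (2022). Noise covariance estimation in multi-task high-dimensional linear models. arXiv:2206.07256.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Verzelen, N., Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
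- Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
- Zhang, R., Ghosh, M. (2019). Ultra high-dimensional multivariate posterior contraction rate under shrinkage priors. arXiv:1904.04417.

## Appendix

### Preliminaries

Multiply $Y$ and $B$ on the right by $\Sigma_0^{-1/2}$, and multiply $\Sigma$ and $\Phi$ by it on both sides. This reduces Theorems 1 and 3 to the case $\Sigma_0=I$.

For $K\succeq0$, write
$$\Gamma=I+K,\qquad D(K)=\Phi+Y^\top\Gamma^{-1}Y,\qquad L(K)=|\Gamma|^{-q/2}|D(K)|^{-N/2}.$$
Let $\tilde K=X\Lambda X^\top$, $\tilde\Gamma=I+\tilde K$ and $\tilde D=D(\tilde K)$. By conjugacy, the marginal likelihood of $\Lambda$ is proportional to $L(\tilde K)$, and
$$\Sigma\mid\Lambda,Y\sim\mathcal{IW}(N,\tilde D),\qquad B\mid\Lambda,\Sigma,Y\sim\mathcal{MN}(\Lambda X^\top\tilde\Gamma^{-1}Y,\ \Lambda-\Lambda X^\top\tilde\Gamma^{-1}X\Lambda,\ \Sigma).\tag{7}$$

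Suppose $T\supset S_0$ and $K$ has range in $V_T$. Then $\Gamma$ is the identity on $V_T^\perp$ and $(I-P_T)Y=(I-P_T)E$. Hence
$$D(K)=D_0-E^\top P_TE+F^\top F,\qquad F=\Gamma^{-1/2}P_TY.\tag{8}$$

If $K\preceq\tilde K\preceq K+\delta I$, then $\Gamma\preceq\tilde\Gamma\preceq(1+\delta)\Gamma$. Since $N\le2n$,
$$D(K)/(1+\delta)\preceq\tilde D\preceq D(K),\qquad|\log L(\tilde K)-\log L(K)|\le nq\delta.\tag{9}$$

A standard Gaussian $d\times q$ matrix has expected spectral norm at most $\sqrt d+\sqrt q$. For $d\ge q$, its singular values lie within $\sqrt q+\sqrt{2t}$ of $\sqrt d$ with probability at least $1-2e^{-t}$ (Vershynin, 2012, Section 5.3.1). In (7) we can write $\Sigma=\tilde D^{1/2}(Z^\top Z)^{-1}\tilde D^{1/2}$, with $Z$ a standard Gaussian $N\times q$ matrix. So if $q+t\le cn$, each of
$$\|E^\top E/n-I\|\le C\sqrt{(q+t)/n},\qquad\|\Sigma-\tilde D/N\|\le C\|\tilde D/N\|\sqrt{(q+t)/n}\tag{10}$$
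fails with probability at most $2e^{-t}$.

### Proof of Theorem 1

Put $\eta=s\log p$, so that $sq\lesssim\eta$. Define
$$S=\{j:\lambda_j>\lambda_*\},\qquad T=S\cup S_0,\qquad K=\sum_{j\in S}\lambda_jX_jX_j^\top.$$
Since $\|X\|^2\le2np$, (9) holds with $\delta=2\eta/(nq)$.

We work on the event that $\|E^\top E/n-I\|\le1/4$ and $\|P_AE\|_F^2\le C|A|\log p$ for all sets $A$. Its probability tends to one, by (10), the bound $\Pr(\chi^2_d>2d+3x)\le e^{-x}$ and a union bound.

**Part I: the normalizing constant.** Set $\bar\lambda_j=1/n+\|B_{0j}\|^2/q$ and
$$L_*=|D_0|^{-N/2}\prod_{j\in S_0}(n\bar\lambda_j)^{-q/2}.$$
By (2) and (3), with prior probability at least $e^{-C\eta}$ we have $S=S_0$ and $\lambda_j\in[\bar\lambda_j,2\bar\lambda_j]$ for $j\in S_0$. For such $\Lambda$, Hadamard's inequality gives $|\Gamma|\le\prod_{S_0}5n\bar\lambda_j$. The identity
$$y^\top\Gamma^{-1}y=\min_\beta\Big\{\|y-X_S\beta\|^2+\sum_{j\in S}\beta_j^2/\lambda_j\Big\}$$
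gives $D(K)\preceq D_0+\sum_{S_0}B_{0j}^\top B_{0j}/\lambda_j$. The last sum has trace at most $sq$. Therefore
$$\int L(\tilde K)\,d\Pi\ge L_*e^{-C\eta}.\tag{11}$$

**Part II: a first bound on $|S|$.** We have $L_*\ge|D_0|^{-N/2}e^{-Csq\log n}$. With the same normalizing constant as $L$, the quantity $|D_0|^{-N/2}$ is the likelihood at $B_0$ integrated over the prior of $\Sigma$.

Consider the set where all entries of $\Sigma-I$ are at most $n^{-3}$ in absolute value. Both its volume and the prior density on it are at least $e^{-Cq^2\log n}$. On this set the log likelihood at $B_0$ is within $O(1)$ of the true one. So the marginal density of $Y$ is at least $e^{-Cn\epsilon_n^2}$ times the true density.

By (2), $\Pi(|S|\ge m)\le p^{-um}$. Fubini's theorem now shows that
$$|S|\le\bar m:=Cn\epsilon_n^2/\log p$$
with posterior probability tending to one. For such $S$ we have $|T|\le\bar p$ and $|T|\log p=o(n)$.

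**Part III: the unfitted signal.** Let $f=\|F\|_F^2$. The eigenvalues of $D_0-E^\top P_TE$ lie in $[n/2,2n]$. For $A\succeq0$ we have $\log(1+\operatorname{tr}A)\le\log|I+A|\le\operatorname{tr}A$, so (8) gives
$$\log|D(K)|\ge\log|D_0|-2\|P_TE\|_F^2/n+\log(1+f/2n).\tag{12}$$

Put $\lambda_j'=\lambda_j\mathbf 1\{j\in S\}$ and $x_j=\bar\lambda_j/(1/n+\lambda'_j)$. Let $\bar x$ be the average of the $x_j$ over $S_0$. Both $K$ and $P_0KP_0$ dominate $\sum_{S_0}\lambda_j'X_jX_j^\top$. By Assumption 2 and the arithmetic-geometric mean inequality,
$$|\Gamma|\wedge|I+P_0KP_0|\ge\prod_{S_0}(1+n\kappa\lambda_j')\ge(\kappa/\bar x)^s\prod_{S_0}n\bar\lambda_j.\tag{13}$$

Also $X_T^\top\Gamma^{-1}X_T=\{(X_T^\top X_T)^{-1}+\operatorname{diag}(\lambda'_j)_{j\in T}\}^{-1}$, which gives $\|\Gamma^{-1/2}XB_0\|_F^2\ge\kappa sq(\bar x-1)$. Since $\Gamma^{-1/2}XB_0=F-\Gamma^{-1/2}P_TE$,
$$sq\bar x\le C(f+|T|\log p).\tag{14}$$
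Using $sq\lesssim|T|\log p$, we obtain
$$\frac{sq}2\log\frac{\bar x}\kappa\le C|T|\log p+\frac{sq}2\log\Big(1+\frac f{8sq}\Big)\le C|T|\log p+\frac n8\log\Big(1+\frac f{2n}\Big).$$
The last step holds because $a\log(1+f/a)$ increases in $a$ and $8sq\le2n$. Together with (12) and (13), this yields
$$\log\{L(K)/L_*\}\le C|T|\log p-\frac n4\log(1+f/2n).$$
Compare this with (11), using (9). For a large constant $C_1$, we have $f\le C_1|T|\log p$ with posterior probability tending to one. By (14), we then also have $sq\bar x\le C_2|T|\log p$.

**Part IV: $|S|\lesssim s$.** Fix $S$ with $s\le m=|S|\le\bar m$. Let $\mathcal A_S$ be the set of $\Lambda$ that produce this $S$ and satisfy $sq\bar x\le2C_2m\log p$. This set does not depend on the data, and its prior mass is at most $p^{-(1+u)m}$.

Apply (12) to $P_0KP_0$ with $T=S_0$, and use (13). Since $\log y\le\varepsilon y+\log(1/\varepsilon)$ for every $\varepsilon>0$, on $\mathcal A_S$ we get
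$$L(P_0KP_0)\le L_*(\bar x/\kappa)^{sq/2}e^{C\eta}\le L_*\,p^{um/2}e^{C\eta}.$$
By (9) and (11),
$$\Pi(\mathcal A_S\mid Y)\le e^{C\eta}p^{-(1+u/2)m}R,$$
where $R$ is the ratio in Lemma 2 for the prior restricted to $\mathcal A_S$.

Take $\gamma=(1+u/4)/(1+u/2)$. Because $q(q+s)^2/n^2\to0$, Lemma 2 gives $\mathbb E R^\gamma\le e^m$ for large $n$. A probability is at most its $\gamma$th power, and there are at most $p^m$ sets of size $m$. So on our event, the expected posterior mass of all $\mathcal A_S$ with $m\ge C_3s$ is at most
$$e^{C\eta}\sum_{m\ge C_3s}(ep^{-u/4})^m.$$
This tends to zero for large $C_3$.

**Part V: conclusion.** With posterior probability tending to one, $f+\|P_TE\|_F^2\le C\eta$. By (8) and (9), $\|\tilde D-D_0\|_F\le C\eta$. Both rates follow from (10) and
$$\Sigma-I=(\Sigma-\tilde D/N)+(\tilde D-D_0)/N+(D_0/N-I).$$

The Kullback–Leibler divergence of $\mathcal{IW}(N,\tilde D)$ from $\mathcal{IW}(N,D_0)$ is $\frac N2\sum_i(\theta_i-1-\log\theta_i)$, where the $\theta_i$ are the eigenvalues of $\tilde D^{-1}D_0$. This is $O(\eta^2/n)$. Pinsker's inequality and convexity of total variation give the last assertion. ∎

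### Proof of Theorem 2

**(a)** We use the standard second moment method. For the sparse alternative, compare Verzelen and Gassiat (2018).

Let $f_A$ be the $N(0,I+A)$ density. For symmetric $A,A'$ of norm less than one, $\int f_Af_{A'}/f_0=|I-AA'|^{-1/2}$. We compare the null $(B_0,\Sigma_0)=(0,I)$ with two mixtures, using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$.

First take $B_0=0$ and $\Sigma_0=I+\delta vv^\top$, where $\delta^2=q/4n$ and $v$ is uniform on $\{\pm q^{-1/2}\}^q$. Let $v'$ be an independent copy. Since $\sqrt q\,v^\top v'$ is 1-sub-Gaussian, the likelihood ratio has second moment
$$\mathbb E\{1-\delta^2(v^\top v')^2\}^{-n/2}\le\mathbb Ee^{q(v^\top v')^2/4}\le\sqrt2.$$

For Gaussian $X$, put $\delta=\frac s{2n}\log(1+p/s^2)\le1/2$. Let the first column of $B_0$ equal $\sqrt{\delta/s}$ on a uniformly chosen set of size $s$, with all other entries zero. Let $\Sigma_0=\operatorname{diag}(1-\delta,1,\dots,1)$. Apply the identity to the rows of $(Y,X)$. With $J$ the overlap of two independent supports, the second moment is
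$$\mathbb E(1-\delta J/s)^{-n}\le\mathbb E(1+p/s^2)^J\le(1+1/s)^s\le e.$$
Here we bounded the hypergeometric moment generating function by the binomial one.

In both cases $\|\Sigma_0-I\|=\delta$. If $\{\|\hat\Sigma-I\|\ge\delta/2\}$ has null probability below $1/10$, its mixture probability is at most $\sqrt{e/10}<0.6$ by Cauchy–Schwarz. The error is then at least $\delta/2$ with probability at least $0.4$ at some alternative.

**(b)** For $j\le s$, put $z_j=X_j^\top Y/\sqrt n$ and $w_j=1/(1+n\lambda_j)$. With probability tending to one, $z_{j1}^2\ge n/2$ and $\|z_j\|^2\le2n$ for all $j\le s$. The part of the first response orthogonal to all columns of $X$ has squared length $n+o_P(sq)$. By orthogonality,
$$\tilde D_{11}\ge n+o_P(sq)+\frac n2\sum_{j\le s}w_j.$$

Given $\Sigma$ and $Y$, the law of $w_j$ is its prior reweighted by $w^{q/2}\exp(-wz_j\Sigma^{-1}z_j^\top/2)$. Suppose $\|\Sigma-I\|\le1/2$. The weight is at least $(q/n)^{q/2}e^{-4q}$ on $[q/n,2q/n]$, and at most $(q/n)^{q/2}e^{-5q}$ on $(0,e^{-10}q/n]$. Both intervals have prior mass of order $(q\tau)^{r-1}$. So the second interval has conditional probability at most $Ce^{-q}$.

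By Markov's inequality, outside an event of vanishing probability, $\|\Sigma-I\|\le1/2$ implies that half of the $w_j$ exceed $e^{-10}q/n$. Then $\tilde D_{11}\ge n+csq$. By (7), $\tilde D_{11}/\Sigma_{11}\sim\chi^2_{N-q+1}$, which is $n+O_P(q+\sqrt n)$. Hence $\Sigma_{11}-1\ge csq/n$. ∎

### Proof of Theorem 3

Here $\tilde K=K+\tau XX^\top$, so (9) holds with $\delta=1/(nq)$. Put
$$g(S,K)=e^{-6H(|S|)}\mathbf 1\{|S|\le n/8\}L(K).$$
By (8), $g$ is almost surely bounded. Let $\Pi^*$ be the probability measure proportional to $g\,d\mu$. By (9), the posterior of $(S,K)$ is at most $e^2\Pi^*$.

Let $\mathsf Pg$ be the expected value of $g$ after one step. The geometric law of $J$ gives $\mu\mathsf P\le2\mu$. So for any set $\mathcal A$ of states with $\mu(\mathcal A)>0$,
$$\Pi^*(\mathcal A)\le2\int_{\mathcal A}g\,d\mu\Big/\int_{\mathcal A}\mathsf Pg\,d\mu.\tag{15}$$
Bounding posterior mass by moving parameters to ones of higher likelihood follows an idea of Hoffmann, Rousseau and Schmidt-Hieber (2015).

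We use $\binom pm\le e^{\ell(m)}$ and $\ell(m)\ge m$. These show that a step chooses $T$ with probability at least $e^{-2\ell(|T|)}$. Also $H(m)\le51\omega$ for $m\le51s\wedge p$.

**Part I: $|S|\le50s$.** The choice $T=S_0$, $k=0$ leads to $(S_0,P_0KP_0)$. Fix $S$ with $s\le m=|S|\le n/8$. By (15),
$$\Pi^*(S)\le4e^{8H(s)-6H(m)}R,$$
where $R$ is the ratio in Lemma 2 for $\mu$ restricted to this $S$. That lemma applies with $\gamma=1/2$ when $c$ is small. Use $\Pi^*(S)\le\Pi^*(S)^{1/2}$ and sum over sets of size $m$ to get
$$\mathbb E\,\Pi^*(|S|=m)\le2e^{4H(s)-H(m)}.$$

Suppose $m=ys$ with $y>50$. Then $\ell(m)\ge y\ell(s)/(1+\log y)\ge10\ell(s)$, and so $H(m)\ge10H(s)$. Since also $H(m)\ge m$,
$$\mathbb E\,\Pi^*(|S|>50s)\le2e^{-H(s)}\sum_{m\ge1}e^{-m/2}\le4e^{-t}.$$

**Part II: the unfitted signal.** Let $|S|\le50s$, $T=S\cup S_0$ and $d=\dim V_T\le51s$. Write $D=D(K)$ and $A=FD^{-1/2}$, with $F$ as in (8). We may assume $d\ge1$, since otherwise $A=0$.

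A step with this $T$ and with $1\le k\le q$ has $G=\Gamma$. Since $(I+Q)^{-1}=I-Q/2$, we have $D(K')=D-F^\top QF/2$. Thus
$$\frac{L(K')}{L(K)}\ge2^{-kq/2}\,|I-A^\top QA/2|^{-N/2}\ge2^{-kq/2}\exp(N\|QA\|_F^2/4).$$

Write $Q=OO^\top$, with $O$ a uniform orthonormal $(k\wedge d)$-frame in $V_T$. Let $O_*$ be a frame of leading eigenvectors of $AA^\top$ in $V_T$. By the volume bound, the set of frames has a $1/2$-net in spectral norm with at most $5^{dk}$ points. By invariance, $\|O-O_*\|\le1/2$ with probability at least $5^{-dk}$. In that case all singular values of $O^\top O_*$ are at least $1/2$, so $\|QA\|_F^2\ge\|A\|_{(k)}^2/4$. Consequently,
$$\mathsf Pg\ge e^{-408\omega}\,2^{-k-1}\,5^{-51sk}\,2^{-kq/2}\exp(N\|A\|_{(k)}^2/16)\,g.$$

For a large universal $C_1$, the right side is at least $2e^{k+\omega}g$ whenever
$$N\|A\|_{(k)}^2>C_1\{k(q+s)+\omega\}.\tag{16}$$
By (15), the states with $|S|\le50s$ that satisfy (16) for some $k$ have $\Pi^*$-mass at most $e^{-\omega}\le e^{-t}$.

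Consider the remaining states, and work on $\|E\|^2\le2n$, which (10) provides. By (8), $\|D\|\le3n+\|F\|^2$. For small $c$, the failure of (16) at $k=1$ gives $\|A\|^2\le1/2$. Hence $\|F\|^2\le\|D\|/2$, and $\|D\|\le6n$. Since $F$ has rank at most $51s$,
$$\|F\|_{(k)}^2\le Cr_k\ \text{ for all }k\le q,\qquad r_k:=(k\wedge s)(q+s)+\omega.\tag{17}$$

**Part III: the covariance matrix.** For $|T|\le51s$, the function $E\mapsto\|P_TE\|_{(k)}$ is 1-Lipschitz. Its mean is at most $\sqrt{k\wedge51s}\,(\sqrt{51s}+\sqrt q)$. There are at most $e^{51\ell(s)}$ such sets, and only $k\le51s$ need be considered. By Gaussian concentration, with probability at least $1-Ce^{-\ell(s)}$,
$$\|P_TE\|_{(k)}^2\le Cr_k\quad\text{for all }|T|\le51s\text{ and }k\le q.\tag{18}$$
Now (8), (9), (17) and (18) give $\|\tilde D-D_0\|\le C(q+\omega)$. Together with (10), this proves (5). In particular $\|\Sigma\|\le C$.

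**Part IV: the coefficients.** Let $\Delta=\Gamma^{-1}-\tilde\Gamma^{-1}=\tau\tilde\Gamma^{-1}XX^\top\Gamma^{-1}$, so that $0\preceq\Delta\preceq\delta I$. By (7), the conditional law of $XB$ is $\mathcal{MN}(Y-\tilde\Gamma^{-1}Y,\,I-\tilde\Gamma^{-1},\,\Sigma)$. So $X(B-B_0)$ is distributed as
$$P_TE-\Gamma^{-1/2}F+(I-\Gamma^{-1})^{1/2}P_TZ_1\Sigma^{1/2}+\Delta Y+\Delta^{1/2}Z_2\Sigma^{1/2},$$
with independent standard Gaussian matrices $Z_1,Z_2$.

The first three terms are bounded by (17) and by (18), applied to $E$ and $Z_1$. The fourth satisfies $\|\Delta Y\|_F^2\le\delta^2\operatorname{tr}D\le6$. The fifth has squared Frobenius norm at most $C\delta(nq+t)\le C$, with probability at least $1-e^{-t}$. This proves (6).

The rows outside $S$ have conditional mean $\tau X_{S^c}^\top\tilde\Gamma^{-1}Y$, whose squared Frobenius norm is at most $6\tau$. Their row covariance is at most $\tau I$. So with probability at least $1-e^{-t}$,
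$$\|B_{S^c}\|_F^2\le C\tau(pq+t)\le C/(n+\|X\|^2).$$
Setting these rows to zero changes $XB$ and $\sqrt nB$ by at most $C$ in Frobenius norm. The remaining error is supported on $T$, where $X_T^\top X_T\succeq n\kappa I$. The last assertion follows. ∎

### Proof of Corollary 1

The second term of $\omega$ is $O(\ell(s))$ in (a), and zero in (c). In (b) it is zero unless $q\le52^2s^2/n$, in which case it is at most $52^4s^5/n^3\lesssim\ell(s)$. In all cases $|\nu|\lesssim\sqrt{nq}+\ell(s)=o(n)$. Apply Theorem 3 with $t\to\infty$ slowly.

The range of Zhang and Ghosh is $q\lesssim\log p$, $s\log p=o(n)$ and $q^2\log n=o(n)$. There $q(q+s)^2=o(n^2)$, so (a) applies. ∎

### Auxiliary lemmas

Let $U$ be uniformly distributed on the $d\times q$ matrices with orthonormal columns, and let $U_1$ be its first $j$ rows, with $j+q\le d$. We use two classical facts.

- $U_1$ has density proportional to $|I-U_1^\top U_1|^{(d-j-q-1)/2}$ on $\{\|U_1\|<1\}$ (Eaton, 1989, Chapter 7).
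- $|I-U_1^\top U_1|$ is distributed as a product of independent $\operatorname{Beta}\{(d-j-i+1)/2,\,j/2\}$ variables, $i=1,\dots,q$ (Anderson, 2003, Section 8.4).

The first lemma is a matrix version of Newton's shell theorem. Its critical exponent is that of the superharmonic prior of Matsuda and Komaki (2015).

**Lemma 1.** *Let $0<N\le d-q-1$. For all $\Psi\succeq0$, $\Omega\succeq I_d$ and $A\in\mathbb R^{d\times q}$,*
$$\mathbb E\,|\Psi+(U-A)^\top\Omega^{-1}(U-A)|^{-N/2}\le|\Omega|^{q/2}|\Psi+I|^{-N/2}.$$

*Proof.* By Jensen's inequality and monotone convergence, we may assume that $N=d-q-1$ and that $\Psi$ is positive definite. Let $G$ be $N\times q$ with independent $N(0,\Psi)$ rows, and let $\varphi$ be its density. Let $Z$ be an independent standard Gaussian $N\times d$ matrix. Evaluating the density of $G-Zx$ at zero gives
$$\mathbb E_Z\varphi(Zx)=(2\pi)^{-Nq/2}|\Psi+x^\top x|^{-N/2}.\tag{19}$$

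Fix $Z$, and put $M=Z\Omega^{-1}Z^\top$ and $M_0=ZZ^\top$. By the density formula, the first $N$ rows of $U$ are uniform on the spectral unit ball. So $Z\Omega^{-1/2}U$ is uniform on the symmetric convex set $\mathcal B_M=\{y:yy^\top\preceq M\}$, whose volume is proportional to $|M|^{q/2}$.

We have $M\preceq M_0$, and eigenvalue interlacing gives $|M|\ge|M_0|/|\Omega|$. By Anderson (1955), translating a symmetric convex set cannot increase its centered Gaussian probability. Hence
$$\mathbb E_U\varphi\{Z\Omega^{-1/2}(U-A)\}=\frac{\Pr(G+Z\Omega^{-1/2}A\in\mathcal B_M)}{\operatorname{vol}\mathcal B_M}\le|\Omega|^{q/2}\frac{\Pr(G\in\mathcal B_{M_0})}{\operatorname{vol}\mathcal B_{M_0}}=|\Omega|^{q/2}\,\mathbb E_U\varphi(ZU).$$
Average over $Z$, and use (19) and $U^\top U=I$. ∎

**Lemma 2.** *Let $\Sigma_0=I$ and $|S|=m$. Let $\rho$ be a nonzero finite measure, not depending on the data, on matrices $K\succeq0$ with range in $V_S$. Put*
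$$R=\frac{\int L(K)\,d\rho}{\int L(P_0KP_0)\,d\rho},\qquad b=(\nu+q+1+s)_+.$$
*Let $0<\gamma<1$ and $\alpha=\gamma/(1-\gamma)$. If $n\ge8$ and $s+m+q+\alpha b\le n/2$, then*
$$\mathbb ER^\gamma\le\exp(2\alpha mqb^2/n^2).$$

*Proof.* Let $d=n-\dim V_{S_0}$ and $j=\dim V_{S\cup S_0}-\dim V_{S_0}\le m$. If $j=0$ then $R=1$, so assume $j\ge1$.

Choose orthonormal coordinates adapted to $V_{S_0}\subset V_{S\cup S_0}$. Split $Y$ into its part $Y_0$ in $V_{S_0}$ and the remaining $d\times q$ standard Gaussian part $Y_1$. Write $Y_1=UW^{1/2}$ with $W=Y_1^\top Y_1$. Then $U$ is uniform and independent of $(Y_0,W)$.

Partition $\Gamma$ in the same way, and set
$$\Omega=\Gamma_{11}-\Gamma_{10}\Gamma_{00}^{-1}\Gamma_{01}\succeq I,\qquad A=\Gamma_{10}\Gamma_{00}^{-1}Y_0W^{-1/2},$$
$$\Psi=W^{-1/2}(\Phi+Y_0^\top\Gamma_{00}^{-1}Y_0)W^{-1/2}.$$
Block inversion gives
$$\frac{L(K)}{L(P_0KP_0)}=|\Omega|^{-q/2}\left(\frac{|\Psi+(U-A)^\top\Omega^{-1}(U-A)|}{|\Psi+I|}\right)^{-N/2}.\tag{20}$$

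Condition on $(Y_0,W)$. This fixes $L(P_0KP_0)$, so $R$ is an average of (20) with fixed weights. The matrices $A$ and $\Omega-I$ vanish outside their first $j$ rows, and $U^\top U=I$. So (20) depends on $U$ only through $U_1$, by a formula that does not involve $d$.

Let $\mathbb E'$ denote expectation when $U_1$ is taken from a frame in dimension $d+b$ instead. Since $N\le d+b-q-1$, Lemma 1 gives $\mathbb E'R\le1$.

Put $\zeta=|I-U_1^\top U_1|$ and $h(x)=\log\mathbb E\zeta^x$. The density of the true law of $U_1$ relative to the new one is $w=\zeta^{-b/2}e^{h(b/2)}$. By Hölder's inequality,
$$\mathbb ER^\gamma=\mathbb E'(R^\gamma w)\le(\mathbb E'w^{1+\alpha})^{1/(1+\alpha)}=\exp\frac{h(-\alpha b/2)+\alpha h(b/2)}{1+\alpha}.$$

Let $\psi$ be the digamma function and $a_i=(d-j-i+1)/2$. For $x\ge-\alpha b/2$ we have $a_i+x\ge n/4\ge2$. The beta representation and the bound $|\psi''(y)|\le2/y^2$ for $y\ge2$ give
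$$h''(x)=\sum_{i=1}^q\{\psi'(a_i+x)-\psi'(a_i+x+j/2)\}\le16mq/n^2.$$
Expand $h$ about zero, where $h(0)=0$. The linear terms cancel, so
$$h(-\alpha b/2)+\alpha h(b/2)\le2\alpha(1+\alpha)mqb^2/n^2.$$
This bound does not depend on $(Y_0,W)$, which proves the lemma. ∎
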